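# The Exact Price of Synchronization in Distributed Kernelized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often $N$ clients must synchronize to learn a contextual bandit with the Gaussian kernel over $T$ rounds. Li et al. (2022) gave an algorithm with regret $O(\sqrt{NT}\gamma)$ that uses $O(N\gamma)$ synchronizations and $O(N^2\gamma^3)$ scalars, where $\gamma$ is the maximum information gain. They asked whether fewer synchronizations suffice. For candidate sets of bounded size and slowly growing $\rho$, we prove that $(2+o(1))\gamma/\ln\rho$ synchronizations are necessary and sufficient for regret $\sqrt{\rho NT\gamma}$. The minimax regret is $\Theta(\sqrt{NT\gamma})$, and attaining it costs $\Theta(N\gamma)$ scalars. For arbitrary candidate sets, the regret of Li et al. costs $\Theta(\gamma/\ln\gamma)$ synchronizations when $N\ge\gamma^2$. None of these bounds hides a logarithm. We also show that their client-local noise condition is too weak to guarantee a gain from collaboration.

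## 1 Introduction

In distributed bandit learning, $N$ clients face the same unknown reward function and pool their observations through a server. Pooling can reduce regret by a factor $\sqrt N$, but every synchronization interrupts the whole system. It is therefore important to know what one synchronization is worth.

Li et al. (2022) studied this problem for rewards in a reproducing kernel Hilbert space (RKHS), with the Gaussian kernel as their main example. Their Nyström-based algorithm synchronizes $O(N\gamma)$ times, and they left the reduction of this number open. In dimension $d$, their communication upper bound is $O(N^2(\ln NT)^{3d+3})$, while their lower bound is only $\Omega(N/(\ln T)^{d/4+1/2})$. Since $\gamma$ is itself polylogarithmic for this kernel, results that hold up to logarithmic factors cannot identify the true cost.

In this paper, we find the number of synchronizations together with its leading constant. For the Gaussian kernel in any fixed dimension $d\ge2$ and candidate sets of bounded size,
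$$\text{regret }\sqrt{\rho NT\gamma}\quad\text{costs}\quad(2+o(1))\frac{\gamma}{\ln\rho}\text{ synchronizations},$$
in the range of $\rho$ given in Theorem 8. Thus, gathering $g$ nats of information gain per synchronization multiplies the optimal regret by $e^{(1+o(1))g}$.

The lower bound allows local model updates, shared randomness, scalars of infinite precision, and inference from the silence of other clients. The matching algorithm works for every continuous kernel and sends $O(dN\gamma)$ scalars in expectation.

## 2 Related Works

For distributed bandits, Wang et al. (2020) proved an $\Omega(N)$ communication lower bound. Amani et al. (2023) proved that $\Omega(dN)$ bits are needed for linear bandits with stochastic contexts. A bound on bits does not imply a bound on scalars or synchronizations. For kernels, Li et al. (2023) extended the Nyström approach to asynchronous clients. Pavlovic et al. (2024) reached $\tilde O(\gamma)$ scalars per client when the arm set is fixed.

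The closest trade-offs concern a single linear bandit learner that rarely changes its policy. The determinant rule of Abbasi-Yadkori et al. (2011) switches at most $2\gamma/\ln(1+\rho)$ times and inflates the UCB regret bound by $\sqrt{1+\rho}$. For regret within a factor $A$ of optimal, up to logarithms, Ruan et al. (2021) showed that $O(d\ln d\ln T/\ln A)$ switches suffice and $\Omega(d\ln T/\ln(Ad\ln T))$ are needed. From their lower bound and that of Y. Li et al. (2019), we take the idea of contexts that grow in stages so that the learner stays uncertain. Our construction must work within the Gaussian feature map and lose no constant factor of the information gain. It must also defeat clients that keep learning between synchronizations.

For the Gaussian kernel, the order of $\gamma$ is due to Iwazaki (2026) and Janz et al. (2026). Improving on Scarlett et al. (2017), Iwazaki (2026) and Ma and Scarlett (2026) proved regret lower bounds of order $\sqrt{T\gamma_T/\ln T}$ for a fixed arm set. With changing candidate sets, we obtain $\sqrt{T\gamma_T}$.

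Our algorithm combines online leverage score sampling (Cohen et al., 2016), sketched online Newton steps (Calandriello et al., 2017), and randomized Kaczmarz projections (Strohmer and Vershynin, 2009). Its arm selection is a regularized form of the log-determinant rule of Foster et al. (2020).

## 3 Preliminaries

In this section, we set up the problem and then explain the one assumption in which we depart from Li et al. (2022).

### 3.1 Distributed Kernelized Contextual Bandit Problem

Let $n=NT$. In round $l\in[T]$, client $i\in[N]$ acts at time step $t=N(l-1)+i$. It picks an arm $x_t$ from a nonempty compact candidate set $\mathcal A_t\subseteq\mathcal A$ and observes $y_t=f(x_t)+\eta_t$. The domain $\mathcal A\subset\mathbb R^d$ is compact. The candidate sets may depend on the past, and they have at most $K\in\{2,3,\dots,\infty\}$ arms.

**Kernelized Reward Function.** The kernel $k$ is continuous, with $k(x,x)\le1$ and feature map $\phi$. The reward function has RKHS norm $\|f\|\le1$. The noise $\eta_t$ is zero-mean and 1-sub-Gaussian given $x_t$ and the past of the whole system. For a probability measure $\nu$ on $\mathcal A$, write $\Sigma_\nu=\mathbb E_{x\sim\nu}\phi(x)\phi(x)^\top$. The maximum information gain and the effective dimension are
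$$\gamma=\gamma_n=\max_{x_1,\dots,x_n\in\mathcal A}\tfrac12\ln\det\Big(I+\sum_{t}\phi(x_t)\phi(x_t)^\top\Big),\qquad \tilde d=\sup_\nu\operatorname{tr}\Big(\Sigma_\nu\big(\Sigma_\nu+\tfrac2nI\big)^{-1}\Big).$$
Determinants of operators are Fredholm determinants.

**Regret and Communication Cost.** The regret is $R=\sum_t(\max_{x\in\mathcal A_t}f(x)-f(x_t))$. Before and after each pull, any client or the server may start an exchange of any length. This decision may use the time, that party's own information, and shared random bits. Every message contains at least one real scalar.

Let $C$ be the number of scalars sent. Let $B$ be the number of *synchronizations*, meaning time steps in which some message is sent. We write $B_K^*(\mathcal R)$ and $C_K^*(\mathcal R)$ for the infima of the worst-case $\mathbb EB$ and $\mathbb EC$, over algorithms with $\mathbb ER\le\mathcal R$ on every instance.

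### 3.2 Locally Sub-Gaussian Noise

Li et al. (2022) require $\eta_t$ to be zero-mean and sub-Gaussian only given $x_t$ and the acting client's *own* earlier arms and noises. This is not enough, even with unlimited communication (proof in Appendix F).

**Theorem 1 (No Collaboration under Local Noise).** *Take the linear kernel on the unit ball, with $d$ sufficiently large, $T\ge d^3$ and $N\le T$. For every algorithm, there is an environment with $\|f\|\le1$ and adaptive candidate sets such that:*

- *each $\eta_t$ is exactly $\mathcal N(0,1)$ given $x_t$ and the acting client's earlier arms and noises;*
- *$\mathbb ER=\Omega(Nd\sqrt T)$.*

Clients that never communicate attain this rate up to logarithms (Abbasi-Yadkori et al., 2011). Hence, under the local condition, no algorithm guarantees $O(\sqrt{NT}\gamma)$ regret against adaptive candidate sets once $N\gg\ln^2T$. We use the standard condition of Section 3.1 from now on. Our remaining lower bounds use independent noise, so they hold under both conditions.

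## 4 Lower Bound for the Gaussian Kernel

In this section, $k$ is a Gaussian kernel of fixed bandwidth, $d\ge2$ is fixed, and $\mathcal A$ has nonempty interior. Asymptotic statements refer to $T\to\infty$ and are uniform over $1\le\rho\le N\le T$.

### 4.1 Construction

After rescaling and translating, $k(x,x')=e^{-\|x-x'\|^2/2}$ and $[-r,r]^d\subseteq\mathcal A$ for some $r\in(0,1]$. We may take $\phi=(e_\alpha)_{\alpha\in\mathbb Z_{\ge0}^d}$, where
$$e_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}.$$
The instance runs in stages. Each stage offers one uncertain arm and one reference arm of known value.

**Reference Arms.** Let $f_0=\frac12e_{(1,0,\dots,0)}$ and $r'=\frac r4e^{-r^2/2}$. The function $f_0$ maps the segment $\mathcal L=[-r,r]\times\{0\}^{d-1}$ bijectively onto $[-2r',2r']$. On the cube $\mathcal U=[-r',r']^d$, we have $|f_0|\le r'$.

**Uncertain Arms.** Set
$$L=\ln(n/\rho),\qquad D=\lfloor L/\ln L\rfloor,\qquad\lambda=(\ln n)^{d+1},\qquad\mathcal I=\{\alpha:|\alpha|\le D,\ \alpha_2\ge1\}.$$
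The vector $\psi=(e_\alpha)_{\alpha\in\mathcal I}$ vanishes on $\mathcal L$. Let $Q$ be the mean of $\psi\psi^\top$ under the uniform distribution on $\mathcal U$, and define
$$\Lambda=\ln\det\Big(\frac{nQ}{\rho\lambda^2}\Big),\qquad m=\Big\lfloor\frac{\Lambda}{\ln(1+\rho)}\Big\rfloor,\qquad\tau=\lfloor T/m\rfloor,\qquad\sigma^2=\frac{\rho}{N\tau}.$$
Starting from $V_0=\lambda I$, choose deterministic points $u_1,\dots,u_m\in\mathcal U$ such that
$$\psi(u_j)^\top V_{j-1}^{-1}\psi(u_j)=\sigma^2,\qquad V_j=V_{j-1}+N\tau\,\psi(u_j)\psi(u_j)^\top.\tag{1}$$
Lemma 3 shows that such points exist.

**Random Instance.** Draw $\xi\sim\mathcal N(0,I/\lambda)$, and set $g=\xi^\top\psi$ and $f=f_0+g$. Given $\xi$, draw independent auxiliary variables $z_j\sim\mathcal N(g(u_j),1/(N\tau))$, and put $\hat g_j=\mathbb E[g(u_j)\mid z_1,\dots,z_{j-1}]$. Define $v_j\in\mathcal L$ by
$$f_0(v_j)=f_0(u_j)+\operatorname{clip}_{[-r',r']}(\hat g_j).$$
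Stage $j$ lasts $\tau$ rounds and offers $\{u_j,v_j\}$ to every client. Any leftover rounds repeat the last pair. The noise is i.i.d. $\mathcal N(0,1)$. Once $(\xi,z)$ is drawn, all candidate sets are fixed before play begins.

### 4.2 Theoretical Analysis

Let
$$G(u)=\frac{(\ln u)^{d+1}}{2(d+1)!\,(\ln\ln u)^d}.$$
The first lemma shows that restricting to functions that vanish on $\mathcal L$ loses a negligible fraction of the information gain.

**Lemma 2.** *We have $\Lambda=(2+o(1))G(n/\rho)$, $\gamma=(1+o(1))G(n)$, and $\tilde d=O(\gamma/\ln n)$.*

**Lemma 3.** *For large $T$, points satisfying (1) exist, and $\tau\ge T/(2m)$.*

Call an instance *simple* if $\|f\|\le1$, its candidate sets are pairs fixed in advance, and its noise is i.i.d. $\mathcal N(0,1)$.

**Theorem 4 (Communication Lower Bound).** *The number of stages is $m=(2+o(1))G(n/\rho)/\ln(1+\rho)$. There are a constant $c>0$ and, for each $\epsilon\in(0,1)$, a constant $c_\epsilon>0$ such that the following hold for large $T$.*

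*(i) An algorithm with $\mathbb EC\le cNm$ on all simple instances has $\mathbb ER\ge c\sqrt{\rho nm}$ on one of them.*

*(ii) Suppose $\rho\ln(2N)\le c_\epsilon N$. An algorithm with $\mathbb EB\le(1-\epsilon)m$ on all simple instances has $\mathbb ER\ge c_\epsilon\sqrt{\rho nm}$ on one of them.*

We sketch the argument here. The complete proofs are in Appendices B and C.

*Proof Sketch.* Each stage raises $\ln\det V_j$ by exactly $\ln(1+\rho)$, and the available total is $\Lambda$. Even given all earlier data, the gap between $u_j$ and $v_j$ has size about $\sigma$ and uncertain sign. A lone client has signal-to-noise ratio $\tau\sigma^2=\rho/N\le1$, so it loses $\Omega(\tau\sigma)$ unless it receives a message. This gives (i).

For (ii), only an $\epsilon$ fraction of the stages need be silent, and silence could itself reveal the sign. We show that the joint silence of $N$ weakly informed clients cannot be likely under one sign and negligible under the other. ∎

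**Remark.** With $\rho=N$, we have $m=\Omega((\ln T/\ln\ln T)^d)$. Part (i) then gives regret $\Omega(N\sqrt{Tm})$ unless $\Omega(Nm)$ scalars are sent. Li et al. (2022), using a fixed arm set, obtain regret $\Omega(N\sqrt{T(\ln T)^{d/2}})$ unless $\Omega(N/(\ln T)^{d/4+1/2})$ are sent. Both quantities improve.

## 5 Distributed Kernel Bandits with Replay

We now give a matching algorithm, which we call ReplayCB. It applies to any kernel allowed in Section 3.1 and takes a parameter $\rho\ge1$.

### 5.1 Algorithm

The building block is a *tracker with rate $c\in(0,5]$*. Its state is a function $h$ and an operator $V$, initially $h=0$ and $V=40I$. Given an arm $x$, it computes $\ell=\|\phi(x)\|_{V^{-1}}^2\le1/40$ and *fires* with probability $p=c\ell$. When it fires, it is given a target value $z$ and updates
$$h\leftarrow h+\frac{z-h(x)}{\ell}V^{-1}\phi(x),\qquad V\leftarrow V+\frac{\phi(x)\phi(x)^\top}{p}.\tag{2}$$
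The state is determined by the dictionary of pairs $(x,z)$ on which the tracker fired.

We use two trackers. The *learner* $(h,V)$ has rate 5. It follows a function $w=\sum_iw_i$, where client $i$ alone stores $w_i$, initially zero. The *actor* $(\hat f,W)$ has rate $1/\rho$ and follows the learner. Algorithm 1 defines the updates, and the protocol below carries them out.

> **Algorithm 1: ReplayCB, time step $t$ with acting client $i$**
>
> 1. Draw $x_t\sim\nu_t$ according to (3) and observe $y_t$. Draw $U_t$ uniformly from $[0,1]$.
> 2. Give $x_t$ to the actor, which uses a fresh coin. If it fires, update it by (2) with target $h(x_t)$.
> 3. If $U_t<5\|\phi(x_t)\|_{V^{-1}}^2$, the learner fires: update it by (2) with target $w(x_t)$. Otherwise, set $w_i\leftarrow w_i+(y_t-h(x_t))V^{-1}\phi(x_t)$.

**Arm Selection.** Let $\kappa=\min\{K,\tilde d\}$, $\Gamma=220+20\gamma$ and $\beta=\sqrt{n(\kappa+1)/(\rho\Gamma)}$. Among probability measures on $\mathcal A_t$, choose
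$$\nu_t\in\arg\max_\nu\Big\{\mathbb E_\nu\hat f+\beta^{-1}\ln\det\big(I+\tfrac n2\Sigma_\nu\big)\Big\}.\tag{3}$$
A maximizer exists by continuity and weak compactness.

**Communication Protocol.** Arm selection needs only the actor. Clients therefore postpone line 3 and store $(t,x_t,y_t,U_t)$. When the actor fires at time $t$, the acting client starts a synchronization. The postponed steps before $t$ are then replayed by repeating the following exchange.

1. Each client reports its earliest postponed step $s<t$ with $U_s<5\|\phi(x_s)\|^2_{V^{-1}}$, or reports $t$ if there is none. The server announces the minimum $s^*$.
2. Each client updates $w_i$ on its postponed steps before $s^*$. This is a local computation, because $(h,V)$ is constant on those steps.
3. If $s^*<t$, the arm $x_{s^*}$ is broadcast, each client returns the scalar $w_i(x_{s^*})$, and the server broadcasts the sum. Everyone updates the learner, which completes step $s^*$.
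4. If $s^*=t$, the arm $x_t$ is broadcast, everyone updates the actor, and the synchronization ends.

By induction on the replayed steps, this protocol selects exactly the arms of Algorithm 1. Each exchange costs $O(dN)$ scalars.

### 5.2 Theoretical Analysis

Let $h_t$ and $\hat f_t$ denote the functions of Algorithm 1 at the start of step $t$.

**Lemma 5.** *A tracker with rate $c$ fires at most $2\gamma/\ln(1+1/c)$ times in expectation.*

**Lemma 6 (Prediction Error).** *We have $\mathbb E\sum_t(\hat f_t(x_t)-f(x_t))^2\le\rho\Gamma$, and $\mathbb E\|\hat f_t-f\|^2\le\Gamma/40$ for every $t$.*

**Theorem 7 (Regret and Communication Cost of ReplayCB).** *On every instance,*
$$\mathbb ER\le2\sqrt{\rho n\Gamma(\kappa+1)},\qquad\mathbb EB\le\frac{2\gamma}{\ln(1+\rho)},\qquad\mathbb EC=O(dN\gamma).$$

The proofs are in Appendix D. Lemma 9 and the inequality $x/(1+x)\le\ln(1+x)$ give $\tilde d\le2\gamma$. So $\rho=1$ yields expected regret $O(\sqrt n(1+\gamma))$ for arbitrary candidate sets. Combining Theorems 4 and 7 gives our main result (proof in Appendix E).

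**Theorem 8 (Price of Synchronization).** *Take the Gaussian kernel as in Section 4, with $N\le T$ and $T\to\infty$.*

*(a) Fix a finite $K\ge2$. If $\rho\to\infty$, $\ln\rho=o(\ln n)$, $N\ge2$ and $\rho\le N/\ln^3N$, then*
$$B_K^*\big(\sqrt{\rho n\gamma}\big)=(2+o(1))\frac{\gamma}{\ln\rho}.$$

*(b) Fix a finite $K\ge2$. With unlimited communication, the minimax regret is $\Theta(\sqrt{n\gamma})$. For every large enough constant $A$, there is $N_0$ such that for $N\ge N_0$,*
$$B_K^*(A\sqrt{n\gamma})=\Theta(\gamma),\qquad C_K^*(A\sqrt{n\gamma})=\Theta(N\gamma).$$

*(c) For every constant $A>0$ and $N\ge\gamma^2$,*
$$(2-o(1))\frac\gamma{\ln\gamma}\le B_\infty^*(A\sqrt n\,\gamma)\le(2d+2+o(1))\frac\gamma{\ln\gamma}.$$

**Remark.** Part (c) answers the question of Li et al. (2022) for the Gaussian kernel: their regret rate costs $\Theta((\ln n/\ln\ln n)^{d+1})$ synchronizations. An upper limit on $\rho$ in terms of $N$ is necessary in part (a). Once $\rho$ exceeds a constant multiple of $N$, clients that run Algorithm 1 separately meet the target with $B=0$.

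## 6 Conclusion

For the Gaussian kernel, the maximum information gain determines the number of synchronizations, including the leading constant. It also determines the order of the communication needed for minimax regret with bounded candidate sets.

Several questions remain. For arbitrary candidate sets, the bounds in Theorem 8(c) differ by a factor $d+1$. The leading constant is also open when $\rho$ is polynomial in $n$. Our construction needs $d\ge2$, and our upper bounds hold in expectation rather than with high probability.

## A Technical Lemmas

**Lemma 9.** *For every probability measure $\nu$ on $\mathcal A$ and every integer $u\ge1$, $\ln\det(I+\frac u2\Sigma_\nu)\le2\gamma_u$.*

*Proof.* Let $M-I$ be positive semidefinite and trace class, and let $x\sim\nu$. Since $\ln(1+s)\ge s/2$ on $[0,1]$ and $\ln\det$ is concave,
$$\mathbb E\ln\det(M+\phi(x)\phi(x)^\top)\ge\ln\det M+\tfrac12\operatorname{tr}(M^{-1}\Sigma_\nu)\ge\ln\det(M+\tfrac12\Sigma_\nu).$$
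Use this to replace the $u$ copies of $\frac12\Sigma_\nu$ by independent samples, one at a time. The final log-determinant is at most $2\gamma_u$. ∎

**Lemma 10 (Silence).** *Let $N\ge4$ and $\theta\ge2/N^2$. Under each of $P_+$ and $P_-$, let $Y_1,\dots,Y_N$ be independent Gaussian vectors with identity covariance. Suppose the two means of each $Y_i$ are at distance $\delta$, where $\delta^2\le1/(16\ln N)$. Let $S_i$ and $A_i$ be events determined by $Y_i$, and let $S=\bigcap_iS_i$. If $\max\{P_+(S),P_-(S)\}\ge\theta$, then for every $i$,*
$$P_+(S\cap A_i^c)+P_-(S\cap A_i)\ge\theta^7/8.$$

*Proof.* The log-likelihood ratio of $Y_i$ has law $\mathcal N(\pm\delta^2/2,\delta^2)$. Under either measure, it leaves $[-\ln2,\ln2]$ with probability at most $2\exp(-8(\ln2-1/32)^2\ln N)\le N^{-2}$. Hence every event $F$ determined by $Y_i$ satisfies
$$\tfrac12\big(P_+(F)-N^{-2}\big)\le P_-(F)\le2P_+(F)+N^{-2}.\tag{4}$$

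By symmetry, assume $P_+(S)\ge\theta$. Then $s_i=P_+(S_i)\ge\theta$ for all $i$. If $s_i\le3/4$, (4) gives $P_-(S_i)\ge s_i/4\ge s_i^6$. If $s_i>3/4$, applying (4) to $S_i^c$ gives
$$P_-(S_i)\ge2s_i-1-N^{-2}\ge(1-2N^{-2})(2s_i-1)\ge(1-2N^{-2})s_i^6.$$
Thus $\bigcap_{i'\ne i}S_{i'}$ has probability at least $(1-2/N)\theta^6\ge\theta^6/2$ under both measures. By (4) again,
$$P_+(S_i\cap A_i^c)+P_-(S_i\cap A_i)\ge\tfrac12(s_i-N^{-2})\ge\theta/4.$$
Independence lets us multiply the two bounds. ∎

## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* There are $\binom{j+d-1}{d-1}$ multi-indices of degree $j$. A Riemann sum therefore gives
$$\sum_{|\alpha|\le D}L\Big(1-\frac{|\alpha|}D\Big)\sim LD^d\int_0^1\frac{s^{d-1}(1-s)}{(d-1)!}\,ds=\frac{LD^d}{(d+1)!}\sim2G(n/\rho).\tag{5}$$

*Upper bound.* Let $u=\lceil n/\rho\rceil$, and let $\|x\|\le r_1$ on $\mathcal A$. By the multinomial theorem, $e_\alpha(x)^2\le b_{|\alpha|}$, where $b_j=r_1^{2j}/j!$. For a nonnegative concave function $\varphi$ and a positive operator $M$, Jensen's inequality gives $\operatorname{tr}\varphi(M)\le\sum_\alpha\varphi(M_{\alpha\alpha})$. Therefore
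$$2\gamma_u\le\sum_\alpha\ln(1+ub_{|\alpha|}),\qquad\tilde d\le\sum_\alpha\min\{1,nb_{|\alpha|}\}.$$
We have $\ln b_j=-j\ln j+O(j)$ and $D\ln D\sim L$. Uniformly for $j\le3D$, we also have $j\ln j=j\ln D+O(D)$, so
$$\ln(1+ub_j)\le L(1-j/D)_++o(L).$$
For $j>3D$ and large $T$, we have $ub_j\le e^{-j}$, so these degrees contribute $o(1)$. By (5), $\gamma_u\le(1+o(1))G(n/\rho)$. With $\rho=1$, the same tail bound gives $\tilde d=O(D^d)=O(G(n)/\ln n)$.

*Lower bound.* Work in $L^2$ of the uniform distribution $\nu$ on $\mathcal U$. The monic Legendre polynomial of degree $j$ on $[-r',r']$ has mean square
$$\frac{(2r')^{2j}}{(2j+1)\binom{2j}{j}^2}\ge(r'^2/12)^j.$$
Let $P_\alpha$ be the product of these polynomials with degrees $\alpha_1,\dots,\alpha_d$. It is orthogonal to every monomial of degree at most $|\alpha|$ other than $x^\alpha$, and $\langle P_\alpha,x^\alpha\rangle=\|P_\alpha\|^2$.

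Order $\mathcal I$ by degree. The squared distance of $x^\alpha$ from the span of the earlier monomials is then at least $(r'^2/12)^{|\alpha|}$. The Gram determinant of the monomials is the product of these squared distances. Since $e^{-\|x\|^2}\ge e^{-d}$ on $\mathcal U$ and $\alpha!\le D^{|\alpha|}$,
$$\ln\det Q\ge-\sum_{\alpha\in\mathcal I}\big(|\alpha|\ln D+O(D)\big).$$
Now $D\ln D\le L$ and $\ln\lambda=o(L)$, so $\Lambda\ge\sum_{\alpha\in\mathcal I}\big(L(1-|\alpha|/D)-o(L)\big)$. Only $O(D^{d-1})$ indices of degree at most $D$ lie outside $\mathcal I$. Hence (5) gives $\Lambda\ge(2-o(1))G(n/\rho)$.

Finally, $Q$ is a principal submatrix of $\Sigma_\nu$ and $\lambda^2\ge2$. Lemma 9 thus gives $\Lambda\le2\gamma_u$, so the two bounds meet. Taking $\rho=1$ gives the claims about $\gamma$ and $\tilde d$. ∎

*Proof of Lemma 3.* By Lemma 2, for large $T$ we have $1\le m\le T$ and $2m\le\lambda$. Hence $\tau\ge T/(2m)$ and $\sigma^2\le\rho\lambda/n$. It follows that
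$$\det\big(Q/(\lambda\sigma^2)\big)\ge e^\Lambda\ge(1+\rho)^m.\tag{6}$$
Suppose $u_1,\dots,u_{j-1}$ have been chosen, where $j\le m$. By (1), $\det(V_{j-1}/\lambda)=(1+\rho)^{j-1}$.

If $\psi^\top V_{j-1}^{-1}\psi\le\sigma^2$ throughout $\mathcal U$, averaging gives $\operatorname{tr}(V_{j-1}^{-1}Q)\le\sigma^2$. Then $Q\preceq\sigma^2V_{j-1}$, which contradicts (6). So this continuous function exceeds $\sigma^2$ somewhere in $\mathcal U$. It vanishes at the origin, and the intermediate value theorem provides $u_j$. ∎

## C Proof of Theorem 4: Communication Lower Bound

The formula for $m$ follows from Lemma 2. Run the algorithm on the random instance of Section 4.1. Since $\|f\|\le\frac12+\|\xi\|$ and $\mathbb E\|\xi\|^2=|\mathcal I|/\lambda=o(1)$, the instance is simple with probability $1-o(1)$.

Generate rewards from tables. For each stage, every client has $\tau$ independent rewards for each of the two arms, and it sees only the entries that it pulls.

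**Uncertainty in One Stage.** Let $\mathcal G_j$ be generated by $z_1,\dots,z_{j-1}$, all tables of earlier stages, and all random bits of the algorithm. It determines $v_j$ and the state of every party at the start of stage $j$. Put $\Delta_j=g(u_j)-\hat g_j$. By (1), $\Delta_j\sim\mathcal N(0,\sigma^2)$. When $|\hat g_j|\le r'$, we have $f(u_j)-f(v_j)=\Delta_j$.

The tables of the reference arms add no information about $\xi$, because $\psi$ vanishes on $\mathcal L$. So the posterior precision of $\xi$ given $\mathcal G_j$ is $2V_{j-1}-\lambda I\preceq2V_{j-1}$. Thus $\Delta_j$ has conditional law $\mathcal N(\mu_j,s_j^2)$, where $s_j^2\ge\sigma^2/2$ and $\mathbb E\mu_j^2\le\sigma^2$.

Let $\mathcal F_j$ be generated by $\mathcal G_j$ and $|\Delta_j|$. For a constant $H\ge1$, define the $\mathcal F_j$-measurable event
$$E_j=\{|\hat g_j|\le r',\ \ |\mu_j|\le H\sigma,\ \ \sigma/H\le|\Delta_j|\le H\sigma\}.$$
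We have $\mathbb E\hat g_j^2\le1/\lambda$. Chebyshev's inequality and the bound on the Gaussian density then give $\Pr(E_j^c)\le3/H+o(1)$.

Given $\mathcal F_j$, the odds of a positive sign are $\exp(2\mu_j|\Delta_j|/s_j^2)$. On $E_j$, each sign of $\Delta_j$ therefore has conditional probability at least $\pi_H=\frac12e^{-4H^2}$.

Let $P_\pm$ be the law of the stage-$j$ tables given $\mathcal F_j$ and the sign. Under both laws, the clients' tables are independent Gaussian vectors with identity covariance. On $E_j$, the two means of each table are at distance
$$\delta=2|\Delta_j|\sqrt\tau\le2H\sqrt{\rho/N}.\tag{7}$$

**Isolated Runs.** The *isolated run* of client $i$ in stage $j$ is what it would do, from its actual state at the start of the stage, if it received no message. This run depends only on $\mathcal G_j$ and the client's own table. Let $A_i$ be the event that it pulls $u_j$ at least $\tau/2$ times. The run *errs* if $A_i$ holds and $\Delta_j<0$, or if $A_i$ fails and $\Delta_j>0$.

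Let $Z\le Nm$ count the pairs $(i,j)$ for which $E_j$ holds, the isolated run errs, and client $i$ receives nothing in stage $j$. For such a pair the actual and isolated runs agree, so $R\ge Z\tau\sigma/(2H)$. Moreover,
$$Nm\tau\sigma=m\sqrt{\rho N\tau}\ge\sqrt{\rho nm/2}.$$
Instances that are not simple contribute $o(Nm)$ to $\mathbb EZ$. It therefore suffices to prove $\mathbb EZ=\Omega(Nm)$ in both parts.

**Proof of (i).** Take $H=6$, so that $\delta\le12$ by (7). The Bretagnolle–Huber inequality gives $P_+(A_i^c)+P_-(A_i)\ge\frac12e^{-\delta^2/2}$. Hence, for each $(i,j)$, the probability that $E_j$ holds and the isolated run errs is at least an absolute constant $p_0>0$.

At most $\min\{C,Nm\}$ pairs receive a message. If $c\le p_0/2$, the hypothesis gives
$$\mathbb EZ\ge p_0Nm-\mathbb E\min\{C,Nm\}\ge(p_0/2-o(1))Nm.$$

**Proof of (ii).** Take $H=12/\epsilon$ and $\theta=\epsilon/4$. Let $S^{(j)}$ be the event that no message is sent in stage $j$. The hypothesis gives
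$$\sum_j\Pr(S^{(j)})\ge m-\mathbb E\min\{B,m\}\ge(\epsilon-o(1))m.$$
Let $F_j=E_j\cap\{\Pr(S^{(j)}\mid\mathcal F_j)\ge\theta\}$. Since $\Pr(S^{(j)})\le\Pr(F_j)+\theta+\Pr(E_j^c)$, we obtain $\sum_j\Pr(F_j)\ge(\epsilon/2-o(1))m$.

By considering the first message of the stage, we see that $S^{(j)}$ holds exactly when both of the following hold:

- the server would send nothing if it heard nothing, which is determined by $\mathcal G_j$;
- the isolated run of each client $i$ sends nothing, an event we call $S_i$.

On $F_j$, the first condition holds and $\max_\pm P_\pm(\bigcap_iS_i)\ge\theta$. For small enough $c_\epsilon$, (7) and $\rho\ln(2N)\le c_\epsilon N$ imply the remaining hypotheses of Lemma 10. So on $F_j$, for each $i$, the conditional probability that the stage is silent and client $i$ errs is at least $\pi_H\theta^7/8$. Summing over $i$ and $j$,
$$\mathbb EZ\ge(\epsilon/2-o(1))\,Nm\,\pi_H\theta^7/8.\qquad∎$$

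## D Proof of Theorem 7: Regret and Communication Cost of ReplayCB

*Proof of Lemma 5.* Each firing multiplies $\det(V/40)$ by $1+\ell/p=1+1/c$. Given the past and $x_t$, the expected increment of $V$ is $\phi(x_t)\phi(x_t)^\top$. So the final operator has mean $40I+n\Sigma_\nu$, where $\nu$ is the average law of the arms. By concavity and Lemma 9,
$$\mathbb E[\text{number of firings}]\cdot\ln(1+1/c)\le\ln\det(I+n\Sigma_\nu/40)\le2\gamma.\qquad∎$$

*Proof of Lemma 6.* Let $(h',V')$ be the result of (2). Expanding the square shows that, for every function $v$ in the RKHS,
$$\|h'-v\|_{V'}^2-\|h-v\|_V^2=\frac{(z-v(x))^2-(h(x)-v(x))^2}{\ell}+\frac{(z-v(x))^2}{p}.\tag{8}$$

*The learner.* Let $\Phi=\|w-f\|_V^2+\|w-h\|_V^2$, which starts at a value of at most 40. Condition on the past and $x_t$. Write
$$a_t=h(x_t)-f(x_t),\qquad b_t=w(x_t)-h(x_t),\qquad\ell_t=\|\phi(x_t)\|_{V^{-1}}^2,\qquad p=5\ell_t\le\tfrac18.$$
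If the learner fires, (8) shows that $\Phi$ changes by $(a_t+b_t)^2/p-b_t^2/\ell_t$. Otherwise it changes by
$$2(\eta_t-a_t)(a_t+2b_t)+2\ell_t(\eta_t-a_t)^2.$$
The coin $U_t$ is independent of $\eta_t$, and $\eta_t$ has mean zero and variance at most one. Using $\ell_t\le1/40$, the expected change in $\Phi$ is at most
$$\begin{aligned}&(a_t+b_t)^2-5b_t^2+(1-p)\big(-2a_t^2-4a_tb_t+2\ell_t(a_t^2+1)\big)\\&\qquad\le-0.7a_t^2+2|a_tb_t|-4b_t^2+2\ell_t\ \le\ -0.45a_t^2+2\ell_t.\end{aligned}$$
By Lemma 5, $5\,\mathbb E\sum_t\ell_t\le2\gamma/\ln1.2\le11\gamma$. Since $\Phi\ge0$, summing over $t$ gives
$$\mathbb E\sum_ta_t^2\le90+10\gamma.\tag{9}$$

*The actor.* Let $\Psi=\|\hat f-f\|_W^2$, which also starts at a value of at most 40. Let $\varepsilon_t=\hat f_t(x_t)-f(x_t)$. Apply (8) to the actor with $v=f$, $z=h_t(x_t)$ and $p=\ell/\rho$. The expected change in $\Psi$ is $(1+1/\rho)a_t^2-\varepsilon_t^2/\rho$. By (9), the value of $\Psi$ after any number $s$ of steps satisfies
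$$\mathbb E\Psi+\frac1\rho\,\mathbb E\sum_{t\le s}\varepsilon_t^2\le40+2(90+10\gamma)=\Gamma.$$
Both claims follow, because $W\succeq40I$. ∎

### D.1 Regret Analysis

Let $M=\Sigma_{\nu_t}+\frac2nI$, and let $x^\star$ be an optimal arm in $\mathcal A_t$. The derivative of (3) at $\nu_t$, in the direction of the point mass at $x^\star$, is nonpositive. Hence
$$\hat f_t(x^\star)-\mathbb E_{\nu_t}\hat f_t\le\frac{\operatorname{tr}(M^{-1}\Sigma_{\nu_t})-\|\phi(x^\star)\|_{M^{-1}}^2}{\beta}\le\frac{\kappa-\|\phi(x^\star)\|_{M^{-1}}^2}\beta.$$
For $v=\hat f_t-f$, the Cauchy–Schwarz and AM–GM inequalities give
$$|v(x^\star)|\le\frac{\|\phi(x^\star)\|_{M^{-1}}^2}{\beta}+\frac\beta4\Big(\mathbb E_{\nu_t}v^2+\frac2n\|v\|^2\Big),\qquad\mathbb E_{\nu_t}v\le\frac1\beta+\frac\beta4\mathbb E_{\nu_t}v^2.$$
Adding the three inequalities,
$$f(x^\star)-\mathbb E_{\nu_t}f\le\frac{\kappa+1}\beta+\frac\beta2\mathbb E_{\nu_t}v^2+\frac\beta{2n}\|v\|^2.$$
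Summing over $t$ and using Lemma 6, we get $\mathbb ER\le n(\kappa+1)/\beta+\beta\rho\Gamma=2\sqrt{\rho n\Gamma(\kappa+1)}$.

### D.2 Communication Cost Analysis

Synchronizations occur exactly when the actor fires. Lemma 5 with $c=1/\rho$ therefore gives $\mathbb EB\le2\gamma/\ln(1+\rho)$. Every exchange completes a distinct firing of the learner or the actor. So there are at most $11\gamma+3\gamma$ exchanges in expectation, and each costs $O(dN)$ scalars. ∎

## E Proof of Theorem 8: Price of Synchronization

**(a)** For the upper bound, run ReplayCB with parameter $\rho/A_K$, where $A_K$ is a large constant. Theorem 7 gives the target regret, and $\ln(1+\rho/A_K)\sim\ln\rho$.

For the lower bound, fix $\epsilon$ and apply Theorem 4(ii) with $\rho'=\rho(\ln\rho)^{3/2}$. This is allowed because $\rho'\ln(2N)=o(N)$. Since $\ln\rho'\sim\ln\rho=o(\ln n)$, we have $G(n/\rho')\sim\gamma$ and $m\sim2\gamma/\ln\rho$. Thus $\rho'm/(\rho\gamma)\to\infty$, and $c_\epsilon\sqrt{\rho'nm}$ eventually exceeds the target. Hence $B_K^*\ge(1-\epsilon)m$ for large $T$, and $\epsilon$ is arbitrary.

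**(b)** Theorem 7 with $\rho=1$ gives all the upper bounds. A single client with horizon $n$ can simulate any distributed algorithm without messages. Theorem 4(i) with one client and $\rho=1$ therefore gives regret $\Omega(\sqrt{n\gamma})$.

Next, choose a constant $\rho$ with $\min\{c,c_{1/2}\}^2\rho/\ln(1+\rho)>A^2$. For $N$ above a constant, both parts of Theorem 4 apply, with $\epsilon=1/2$ and $m\ge\gamma/\ln(1+\rho)$. They give $C_K^*\ge cNm$ and $B_K^*\ge m/2$.

**(c)** The lower bound is part (a) with $K=2$ and $\rho=A^2\gamma$. For the upper bound, Lemma 2 gives $\kappa+1=O(\gamma/\ln n)$. ReplayCB therefore meets the target when $\rho$ is a small constant times $\ln n$. It then uses at most $(2+o(1))\gamma/\ln\ln n$ synchronizations in expectation, and $\ln\gamma\sim(d+1)\ln\ln n$. ∎

## F Proof of Theorem 1: No Collaboration under Local Noise

Giving all clients the same noise does not prove the theorem. An arm chosen after a message could reveal that noise and so violate the local condition. We first make the arms uninformative.

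**Candidate Sets.** Let $\mathcal X=\{\pm d^{-1/2}\}^d$. At step $t$, let $\pi(\cdot\mid\mathcal S)$ be the law of the algorithm's arm when offered $\mathcal S$, given all earlier candidate sets, arms and rewards. The environment orders $\mathcal X$ by drawing
$$a_j\sim\pi(\cdot\mid\mathcal X\setminus\{a_1,\dots,a_{j-1}\}),\qquad j=1,\dots,2^d.$$
It then draws $J$ uniformly from $[2^d]$ and offers $\mathcal A_t=\{a_J,\dots,a_{2^d}\}$.

The pair $(\mathcal A_t,x_t)$ has the same conditional law as $(\mathcal A_t,a_J)$, so $x_t$ is uniform on $\mathcal X$. This remains true given the hidden Gaussian variables below. Indeed, given the interaction history, the algorithm's random bits are independent of those of the environment. Hence the arms are i.i.d. uniform and independent of the hidden variables.

**Noise.** Let $s^2=d/(2T)$. Draw independent $\theta_\star,b\sim\mathcal N(0,s^2I)$ and set $f(x)=\theta_\star^\top x$. The vector $b$ is common to all clients. For a given client, let $X_l$ have its first $l$ arms as rows, and let $\zeta_1,\zeta_2,\dots$ be its own independent standard normal variables.

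As long as $s\|X_l\|<1$, define its first $l$ noises by
$$\eta_{1:l}=X_lb+M_l\zeta_{1:l},$$
where $M_l$ is the lower triangular Cholesky factor of $I-s^2X_lX_l^\top$. These factors are nested, so the definition is consistent as $l$ grows. From the first $l$ with $s\|X_l\|\ge1$ onward, the client has *switched*, and its $l$-th noise is $\zeta_l$.

Given $\theta_\star$ and all arms, each client's noise vector is exactly $\mathcal N(0,I)$. This proves the first claim.

**Regret.** By the matrix Chernoff bound, some client switches with probability at most $Nd\,e^{-T/(3d)}\le1/4$. Let $F_t$ be the event that no client has switched before step $t$ and $|\mathcal A_t|\ge2^{d-1}$. Then $\Pr(F_t)\ge1/4$.

Write $\theta_\star=\mu+\omega$, where $\mu=(\theta_\star+b)/2$ and $\omega=(\theta_\star-b)/2$ are independent $\mathcal N(0,s^2I/2)$ vectors. Until a switch, the rewards depend on $(\theta_\star,b)$ only through $\mu$. Hence, conditionally on $F_t$, the vector $\omega$ keeps its law and is independent of $(\mu,\mathcal A_t,x_t)$.

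On $F_t$, Chebyshev's inequality shows that at least $2^{d-2}$ arms of $\mathcal A_t$ satisfy $|\mu^\top x|\le2\|\mu\|/\sqrt d$. A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. So at least $e^{d/8}/4$ of these arms are at pairwise Euclidean distance at least 1. By Sudakov's inequality, the expected maximum of $\omega^\top x$ over them is at least $c's\sqrt d$, for an absolute constant $c'>0$.

The regret $r_t$ at step $t$ is nonnegative, and $\omega^\top x_t$ has mean zero on $F_t$. Therefore
$$\mathbb Er_t\ge\tfrac14c's\sqrt d-2\,\mathbb E\|\mu\|/\sqrt d-\mathbb E|\mu^\top x_t|\ge\tfrac14c's\sqrt d-3s=\Omega(d/\sqrt T).$$
The event $\|\theta_\star\|>1$ contributes at most $2\,\mathbb E\|\theta_\star\|^2=d^2/T\le d^{-1/2}\cdot d/\sqrt T$ to $\mathbb Er_t$, which is negligible for large $d$. Summing over the $NT$ steps, some $\theta_\star$ with $\|\theta_\star\|\le1$ has $\mathbb ER=\Omega(Nd\sqrt T)$. ∎
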